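# Conditioning Exponents of Mode Energies: Fibonacci Rates, Uninformative Modes, and Readout Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can the regime information lost by mode energies decay when the coordinate basis may be ill conditioned? Hamzi and Owhadi found that, for one three-regime family in two modes, the least Bayes log-loss gap at condition number $\kappa$ has order $\kappa^{-1}$. We prove that every centered Gaussian family without a sufficient energy basis has an exact order $\kappa^{-\gamma}$. The exponent is rational and lies in $\{1\}\cup[3/2,5]$. Both endpoints of the interval occur, and an algebraic criterion decides when $\gamma=1$. For nearest-neighbor chains of modes, the exponents include all the Fibonacci ratios $1,2,3/2,5/3,8/5,\ldots$. Modes that carry no regime information can raise the exponent, and one such mode changes the rate of the original example to $\kappa^{-3}$. When the precision contrasts have no common kernel, readout noise of amplitude $\sigma$ leaves an optimal gap of order $\sigma^{2\gamma/(\gamma+2)}$.

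## 1 Introduction

A mode decomposition is often summarized by the energies of its coordinates. For centered Gaussian regimes, Hamzi and Owhadi [1, Theorem 3.1] show that this summary preserves the regime posterior exactly when the basis diagonalizes all precision differences. They give a three-regime family in two modes that has no such basis. Nearly singular bases nevertheless recover almost all of its information: the least log-loss gap at condition number $\kappa$ has order $\kappa^{-1}$ [1, Corollary 3.6].

In two modes, only one relative sign can be lost. In $r$ modes, any group of coordinates can change sign against the rest, and a basis that makes one of these ambiguities harmless can make another more frequent. The best rate is set by the competition among them.

### 1.1 The question and the contributions

This paper asks which rates are possible and which features of the regime laws select them.

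1. **The conditioning exponent (Section 2).** Theorem 2.2 evaluates the gap up to constants, uniformly over all bases. Theorem 2.3 deduces an exact order $\kappa^{-\gamma}$ with $\gamma$ rational and at most five. Any faster decay forces a sufficient basis to exist.
2. **A forbidden interval (Section 3).** Theorem 3.3 converts a flag of subspaces into a basis with a Fibonacci rate. Theorem 3.4 characterizes $\gamma=1$ and excludes $1<\gamma<3/2$.
3. **Exact exponents for chains (Section 4).** Theorem 4.2 determines $\gamma$ for every nearest-neighbor chain whose last mode has a regime-dependent diagonal precision. The exponents accumulate at the golden ratio.
4. **Uninformative modes and readout noise (Sections 5 and 6).** Theorem 5.1 gives the exponents $1,5/3,7/3,3$ as uninformative modes are added. Theorem 6.1 replaces the conditioning limit by measurement noise.

### 1.2 Relation to earlier work

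The closest result is the rate in [1], which appears to be the only sharp rate in the literature for this problem. Our gap formula extends two arguments used there: comparing posteriors within a sign orbit, and bounding the weight of an ambiguity by a geometric mean of densities.

Partitions of the measurements also underlie the complement property of real phase retrieval [2] and its quantitative forms [3, 4]. Those results concern worst-case recovery from redundant frames. Here the measurements form a basis, and each ambiguity is weighted by its probability and its effect on the posterior.

Wang and Jiang [5] study limits of simultaneously diagonalizable quadratic forms. They show that adjoining a zero coordinate makes any pair of forms such a limit, a qualitative precedent for Section 5. Approximation by diagonalizable forms does not explain the chain rates, however, because most chains are not such limits (Section 4.3). Trade-offs between approximation and numerical precision are studied for matrices in [6] and for bilinear algorithms in [7], with different losses.

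The bound $\gamma\le5$ combines the center of a family of symmetric matrices [8] with the Bauer–Fike theorem [9]. Fibonacci ratios also occur, through a different mechanism, as dynamical exponents in fluctuating hydrodynamics [10].

### 1.3 Organization

Part I treats arbitrary centered Gaussian families. Part II computes exact rates in three settings. Section 7 discusses their scope, and Section 8 concludes.

# Part I. Theory

## 2 The information gap and its exponent

### 2.1 Model and notation

Let $Y\in\{0,\ldots,K-1\}$ have positive priors, and let
$$
C\mid Y=k\sim\mathcal N(0,P_k^{-1})\quad\text{on }\mathbb R^r,\qquad P_k\succ0,\quad r\ge2 .
$$
The *contrasts* $A_k=P_k-P_0$ span the *contrast space* $\mathcal A$. We identify symmetric matrices with quadratic forms. Write $p$ for the mixture density, $\eta(c)$ for the regime posterior, and $q(c)=(c^\top A_kc)_k$. The vector of log odds against class zero is a constant minus $q(c)/2$.

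For invertible $T$, put
$$
\mathcal E_T(c)=\big((Tc)_i^2\big)_{i=1}^r,\qquad
\Delta(T)=H(Y\mid\mathcal E_T(C))-H(Y\mid C),\qquad
G(\kappa)=\inf_{\operatorname{cond}_2T\le\kappa}\Delta(T).
$$
The family is *diagonalizable* if one basis diagonalizes every form in $\mathcal A$. In that case $G(\kappa)=0$ for large $\kappa$, and we set $\gamma=\infty$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the family, including its dimension. They never depend on the basis, on $\kappa$ or on the noise level. For $S\subseteq[r]=\{1,\ldots,r\}$, write $Si=S\cup\{i\}$. The remaining notation is as follows.

| Symbol | Meaning |
|---|---|
| $u_i$, $v_i^\top$ | columns of $T^{-1}$, rows of $T$ |
| $V_S$ | $\operatorname{span}\{u_i:i\in S\}$ |
| $N_S$ | $\operatorname{vol}(u_i:i\in S)\operatorname{vol}(v_i:i\in S)$, a product of parallelotope volumes, with $N_\emptyset=1$ |
| $b(V,W)$ | maximum of $\lvert x^\top A_ky\rvert$ over $k$ and unit vectors $x\in V$, $y\in W$ |
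| $b_S$ | $b(V_S,V_{S^c})$ |
| $\operatorname{dist}(V,W)$ | operator-norm distance between the orthogonal projectors |
| $F_j$ | Fibonacci numbers, with $F_{-1}=1$, $F_0=0$, $F_1=1$ |

The vectors $v_i$, $i\in S$, span $V_{S^c}^\perp$. Also $N_{\{i\}}=\|u_i\|\|v_i\|\le\operatorname{cond}_2T$.

### 2.2 A formula uniform over all bases

**Lemma 2.1 (Volume identities).** *If the columns of $O_S$ are an orthonormal basis of $V_S$, then*
$$
N_S^{-1}=\lvert\det[\,O_S\ \ O_{S^c}]\rvert .\tag{1}
$$
*In particular, $N_S=N_{S^c}\ge1$. For distinct $i,j\notin S$,*
$$
\frac{N_{Sij}}{N_{Si}}=\frac{N_{Sj}}{N_S}\,
\operatorname{dist}(V_{Si},V_{Sj})\,\operatorname{dist}(V_{(Si)^c},V_{(Sj)^c}).\tag{2}
$$

*Proof.* Let $Q$ be an orthonormal basis matrix for $V_{S^c}^\perp$. Since $(v_i^\top u_j)_{i,j\in S}$ is the identity, $N_S\lvert\det Q^\top O_S\rvert=1$. Multiplying $[O_S\ O_{S^c}]$ by the orthogonal matrix $[Q\ O_{S^c}]^\top$ gives a block triangular matrix with diagonal blocks $Q^\top O_S$ and $I$. This proves (1).

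Adjoining $u_i$ to $(u_l)_{l\in S}$ multiplies the volume by the length of its projection on $V_S^\perp$. Adjoining both $u_i$ and $u_j$ multiplies it by the two projected lengths and the sine of the angle between the projections. That sine equals $\operatorname{dist}(V_{Si},V_{Sj})$. The same argument applies to the vectors $v_l$. Taking orthogonal complements preserves the distance, and (2) follows. ∎

**Theorem 2.2 (The gap as a sum over sign changes).** *For every invertible $T$,*
$$
\Delta(T)\asymp\sum_{\emptyset\ne S\subsetneq[r]}\frac{b_S^2}{N_S}.\tag{3}
$$
*The constants depend only on $r$, the priors, and positive upper and lower bounds on the eigenvalues of the $P_k$.*

*Proof.* Write $c=x+y$ with $x\in V_S$ and $y\in V_{S^c}$, and set $R_Sc=y-x$. The maps $R_S$ preserve Lebesgue measure, and their orbits are the fibers of $\mathcal E_T$. By expansion and (1),
$$
q_k(c)-q_k(R_Sc)=4x^\top A_ky,\qquad
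\|c\|^2+\|R_Sc\|^2=2\|x\|^2+2\|y\|^2,\qquad
dc=\frac{dx\,dy}{N_S}.\tag{4}
$$
The posterior given the energies is
$$
\bar\eta(c)=\sum_Sw_S(c)\,\eta(R_Sc),\qquad
w_S(c)=\frac{p(R_Sc)}{\sum_{S'}p(R_{S'}c)},
$$
and $\Delta(T)=\mathbb E\,D_{\rm KL}(\eta(C)\|\bar\eta(C))$.

*Upper bound.* The divergence between two posteriors is a Taylor remainder of the log-sum-exp function, whose Hessian is at most $I$. Hence
$$
D_{\rm KL}(\eta(c)\|\eta(c'))\le\|q(c)-q(c')\|^2 .\tag{5}
$$
Convexity of the divergence gives
$$
\Delta(T)\le\sum_S\int p(c)\,w_S(c)\,\|q(c)-q(R_Sc)\|^2\,dc .
$$
The terms $S=\emptyset$ and $S=[r]$ vanish. For the others, if every $P_k\succeq\lambda I$, then
$$
p(c)w_S(c)\le\sqrt{p(c)p(R_Sc)}\lesssim e^{-\lambda(\|x\|^2+\|y\|^2)/2}.
$$
Integration using (4) bounds the term by a constant times $b_S^2/N_S$.

*Lower bound.* Pinsker's inequality gives $\Delta(T)\ge\frac12\mathbb E\|\eta-\bar\eta\|^2$. Fix $S$. The set $\Omega=\{x+y:\|x\|,\|y\|\le1\}$ is invariant under $R_S$ and lies in the ball of radius two. On that ball, $p$ and all components of $\eta$ are bounded below, so $\|\eta(c)-\eta(c')\|\gtrsim\|q(c)-q(c')\|$. Pair $c$ with $R_Sc$, where $\bar\eta$ has the same value. The triangle inequality yields
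$$
\Delta(T)\gtrsim\int_\Omega\|\eta(c)-\eta(R_Sc)\|^2dc
\gtrsim\frac1{N_S}\sum_k\int_{\|x\|,\|y\|\le1}(x^\top A_ky)^2\,dx\,dy
\gtrsim\frac{b_S^2}{N_S}.\qquad∎
$$

The factor $1/N_S$ measures how often the joint sign of the coordinates in $S$ is uncertain. The factor $b_S^2$ measures the cost of that uncertainty. Both are unchanged by complementation, so upper bounds need only consider $|S|\le r/2$.

### 2.3 A rational exponent bounded by five

**Theorem 2.3 (Existence of the conditioning exponent).** *If the family is not diagonalizable, there is a rational number $\gamma\le5$ such that*
$$
G(\kappa)\asymp\kappa^{-\gamma}\qquad(\kappa\ge1).
$$
*The exponent depends only on $\mathcal A$ and is unchanged by an invertible change of coordinates.*

*Proof.* We first show that $G(\kappa)\gtrsim\kappa^{-5}$. Let $\operatorname{cond}_2T\le\kappa$ and $\Pi_i=u_iv_i^\top$. Write $A_ku_i=\mu v_i+e$ with $e\perp v_i$. Since $V_{\{i\}^c}=v_i^\perp$, we have $\|e\|\le b_{\{i\}}\|u_i\|$. By (3),
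$$
\|A_k\Pi_i-\Pi_i^\top A_k\|=\|ev_i^\top-v_ie^\top\|
\le2N_{\{i\}}b_{\{i\}}\lesssim\sqrt{\kappa^3\Delta(T)} .
$$
Let $\mathcal Z$ be the kernel of the fixed linear map $X\mapsto(A_kX-X^\top A_k)_k$ on real matrices. This is the center studied in [8]. The map is bounded below on $\mathcal Z^\perp$. Therefore the matrix
$$
X=\sum_ii\,\Pi_i=T^{-1}\operatorname{diag}(1,\ldots,r)\,T
$$
satisfies $\|X-X'\|\lesssim\sqrt{\kappa^3\Delta(T)}$ for some $X'\in\mathcal Z$.

Suppose that $\kappa\|X-X'\|<1/2$. The Bauer–Fike theorem [9] places every eigenvalue of $X+E$ within $\kappa\|E\|$ of an eigenvalue of $X$. By continuity along the segment from $X$ to $X'$, each open disc of radius $1/2$ about $1,\ldots,r$ contains exactly one eigenvalue of $X'$. These eigenvalues are real because $X'$ is real. If $x,x'$ are eigenvectors for distinct eigenvalues $\mu,\mu'$, the identity $A_kX'=X'^\top A_k$ gives $(\mu-\mu')x^\top A_kx'=0$. The family is then diagonalizable, a contradiction. Hence $\kappa^5\Delta(T)\gtrsim1$.

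The sum in (3) is a semialgebraic function of $T$. By the Tarski–Seidenberg theorem, its infimum over $\operatorname{cond}_2T\le\kappa$ is semialgebraic in $\kappa$, and we have just shown that it is positive. A positive semialgebraic function on a half-line is asymptotic to $a\kappa^{-\gamma}$ for some $a>0$ and rational $\gamma$ [11]. The lower bound forces $\gamma\le5$. Since $G$ is positive, bounded and nonincreasing, the comparison extends to all $\kappa\ge1$.

Changing the spanning set of $\mathcal A$ changes $b$ by bounded factors. A fixed change of coordinates changes condition numbers by bounded factors. Neither affects $\gamma$. ∎

## 3 Graded bases and a forbidden interval

### 3.1 A Vandermonde basis with prescribed scales

Fix the nodes $\zeta_i=i-(r+1)/2$, which sum to zero. For scales $t_1\ge\cdots\ge t_r>0$, define the *graded basis* by
$$
(u_i)_j=\zeta_i^{\,r-j}/t_j .
$$
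We use the conventions $0^0=1$ and $t_{r+1}=0$.

**Lemma 3.1 (Sign changes in a graded basis).** *The graded basis has $\operatorname{cond}_2T\lesssim t_1/t_r$. Let $1\le|S|=s<r$, and let $x\in V_S$ be a unit vector. With constants depending only on $r$,*
$$
N_S^{-1}\lesssim\prod_{j=1}^s\frac{t_{r+1-j}}{t_j},\qquad
|x_j|\lesssim\frac{t_{r+1-s}}{t_j}\quad(1\le j\le r),\tag{6}
$$
*and*
$$
t_{r-s}x_{r-s}=\Big(\sum_{i\in S}\zeta_i\Big)t_{r+1-s}x_{r+1-s}+O(t_{r+2-s}).\tag{7}
$$

*Proof.* We have $T=B^{-1}\operatorname{diag}(t_j)$ for the fixed Vandermonde matrix $B_{ji}=\zeta_i^{r-j}$. This gives the condition number.

A volume is at least the absolute value of any maximal minor. For $(u_i)_{i\in S}$, take the last $s$ coordinates. The minor is a nonzero Vandermonde determinant divided by $t_{r+1-s}\cdots t_r$. For $(v_i)_{i\in S}$, take the first $s$ coordinates. By Jacobi's complementary-minor identity, the minor is $\pm t_1\cdots t_s/\det B$ times the Vandermonde determinant of the nodes in $S^c$. This proves the first bound in (6).

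If $x=\sum_{i\in S}z_iu_i$, the numbers
$$
\mu_l=t_{r-l}x_{r-l}=\sum_{i\in S}z_i\zeta_i^l\qquad(0\le l<r)
$$
obey the linear recurrence with characteristic polynomial $\prod_{i\in S}(\zeta-\zeta_i)$. They also satisfy $|\mu_l|\le t_{r-l}$. The first $s$ terms therefore bound all the others by $O(t_{r+1-s})$, which completes (6). The recurrence for $\mu_s$ is (7). ∎

A constant factor in the condition number does not change an exponent. In constructions it therefore suffices to take $t_1/t_r\le\kappa$.

### 3.2 Isotropic flags give Fibonacci rates

**Definition 3.2 (Isotropic flag).** An *isotropic flag of length $h\le r/2$* is a sequence of subspaces
$$
U_1\subset\cdots\subset U_h\subseteq W_h\subset\cdots\subset W_1
$$
with $\dim U_s=\operatorname{codim}W_s=s$ and $b(U_s,W_s)=0$ for every $s$.

Every family has the empty flag, of length zero. A flag of length one amounts to nonzero vectors $u,v$ such that
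$$
v^\top u=0,\qquad A_ku\in\mathbb Rv\quad\text{for every }k.\tag{8}
$$

**Theorem 3.3 (The rate supplied by a flag).** *If there is an isotropic flag of length $h$, then*
$$
\gamma\ge F_m/F_{m-1},\qquad m=\min(r,2h+2).
$$

*Proof.* Choose coordinates in which $U_s$ and $W_s$ are spanned by the last $s$ and the last $r-s$ coordinate vectors. Take weights $1=\theta_1\ge\cdots\ge\theta_{\lceil r/2\rceil}\ge0$, with the last weight zero when $r$ is odd. Use the graded basis with
$$
t_s=\kappa^{\theta_s/2},\qquad t_{r+1-s}=\kappa^{-\theta_s/2}.
$$
For $|S|=s\le r/2$, Lemma 3.1 gives
$$
N_S^{-1}\lesssim\kappa^{-(\theta_1+\cdots+\theta_s)}.\tag{9}
$$
Suppose also that $s\le h$ and $2s<r$. By (6), unit vectors of $V_S$ lie within $O(t_{r+1-s}/t_{r-s})$ of $U_s$, and unit vectors of $V_{S^c}$ lie within $O(t_{s+1}/t_s)$ of $W_s$. Since $b(U_s,W_s)=0$,
$$
b_S^2\lesssim\kappa^{-(\theta_s-\theta_{s+1})}.\tag{10}
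$$

Set $\theta_s=F_{m+1-2s}/F_{m-1}$ when $2s\le m+1$, and $\theta_s=0$ otherwise. The Fibonacci recurrence gives
$$
\theta_1+\cdots+\theta_s=\frac{F_m-F_{m-2s}}{F_{m-1}}\quad(2s\le m),\qquad
\theta_s-\theta_{s+1}=\frac{F_{m-2s}}{F_{m-1}}\quad(2s<m).\tag{11}
$$
If $2s<m$, both (9) and (10) apply, and their exponents sum to $F_m/F_{m-1}$. If $m\le2s\le r$, then $m$ is even and (9) alone has that exponent. Every term of (3) is therefore $O(\kappa^{-F_m/F_{m-1}})$. ∎

### 3.3 When the rate $\kappa^{-1}$ is optimal

**Theorem 3.4 (Range of the exponent).** *Every nondiagonalizable family has*
$$
\gamma\in\{1\}\cup[3/2,5].
$$
*Its exponent equals one if and only if (8) has no solution with $u,v\ne0$. In two modes, the only finite exponents are one and five.*

*Proof.* Theorem 3.3 with $h=0$ gives $\gamma\ge1$, and Theorem 2.3 gives $\gamma\le5$.

Suppose $\gamma>1$. Choose $T_n$ with $\operatorname{cond}_2T_n\le n$ and $n\Delta(T_n)\to0$. By (3), $b_{\{i\}}\to0$ for every $i$. Along a subsequence, the normalized vectors $u_i,v_i$ converge to unit vectors with
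$$
A_k\bar u_i\in\mathbb R\bar v_i,\qquad \bar v_i^\top\bar u_j=0\quad(i\ne j).
$$
If every $\bar v_i^\top\bar u_i$ were nonzero, the $\bar u_i$ would form a basis diagonalizing $\mathcal A$. Hence some pair $(\bar u_i,\bar v_i)$ solves (8).

Conversely, suppose (8) has a solution. If $r\ge3$, Theorem 3.3 gives $\gamma\ge3/2$. If $r=2$, take coordinates with $u=e_2$, so that $(A_k)_{22}=0$. The basis $u_{1,2}=(\pm\kappa^{-1},1)^\top$ has condition number $\kappa$ and satisfies
$$
N_{\{1\}}^{-1}\lesssim\kappa^{-1},\qquad u_1^\top A_ku_2=-(A_k)_{11}\kappa^{-2}.
$$
Its gap is $O(\kappa^{-5})$, so $\gamma=5$. ∎

# Part II. Applications

## 4 Chains of interacting modes

Let $L\subseteq[r]$ contain $r$. A *chain* is a family with contrast space
$$
\mathcal A=\operatorname{span}\big(\{c_jc_{j+1}:1\le j<r\}\cup\{c_j^2:j\in L\}\big).\tag{12}
$$
For example, take $P_0=I$ and let each other regime perturb one neighboring interaction, or one diagonal precision entry indexed by $L$.

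If $L$ contains an odd number, let $2h+1$ be the least one. Otherwise $r$ is even, and we put $h=r/2$. The subspaces
$$
U_s=\operatorname{span}(e_1,e_3,\ldots,e_{2s-1}),\qquad
W_s=\{c:c_2=c_4=\cdots=c_{2s}=0\},\qquad s\le h,\tag{13}
$$
form an isotropic flag. Indeed, the indices $1,3,\ldots,2s-1$ lie outside $L$, and vectors of $W_s$ vanish at all their neighbors.

### 4.1 Nearly harmless sign changes follow the flag

**Lemma 4.1 (Rigidity of the chain).** *Let $1\le s\le r/2$, $\dim V=s$ and $\dim W=r-s$. If $s>h$, then $b(V,W)\gtrsim1$. If $s\le h$ and $\delta=\operatorname{dist}(V,U_s)+\operatorname{dist}(W,W_s)$, then*
$$
b(V,W)\gtrsim\begin{cases}\delta,&2s<r,\\ \delta^2,&2s=r.\end{cases}
$$

*Proof.* Let $\alpha_j$ and $\beta_j$ be the restrictions of the $j$th coordinate functional to $V$ and $W$. Then $b=b(V,W)$ is comparable to the largest norm among the tensors
$$
\alpha_j\otimes\beta_{j+1}+\alpha_{j+1}\otimes\beta_j\quad(j<r),\qquad
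\alpha_j\otimes\beta_j\quad(j\in L).\tag{14}
$$

*Step 1: the zeros of $b$.* Suppose that all these tensors vanish. Call an index $j$ *empty* if $\alpha_j=\beta_j=0$, and *double* if both are nonzero. Divide the nonempty indices into maximal consecutive runs. By (14), each run is of one of three kinds:

- all its $\alpha_j$ vanish;
- all its $\beta_j$ vanish;
- all its indices are double, its $\alpha_j$ are mutually proportional, and so are its $\beta_j$.

Now $\dim\operatorname{span}\{\alpha_j\}+\dim\operatorname{span}\{\beta_j\}=r$. A run contributes at most its length to this sum, except that a run consisting of one double index may contribute two. There are therefore at least as many exceptional runs as empty indices. Since $r\in L$ is not double, each exceptional run is followed by an empty index. Consequently every empty index directly follows an exceptional run.

It follows that the empty indices are $2,4,\ldots,2k$ for some $k\ge0$, and that $1,3,\ldots,2k-1$ are double. Double indices lie outside $L$, so $k\le h$. Any indices beyond $2k$ form one run containing $r$, which is not of the third kind. It is not of the second kind either, since that would give $\dim W\le k<r/2$. Hence $V\subseteq U_k$ and $W\subseteq W_k$, and the dimensions force $k=s$.

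Thus $b$ has no zero when $s>h$, and its only zero is $(U_s,W_s)$ when $s\le h$. By compactness of the Grassmannians, it remains to treat $s\le h$ with $\delta$ small.

*Step 2: the local estimate.* Parametrize $V$ and $W$ as graphs over $U_s$ and $W_s$, and regard $\alpha_j,\beta_j$ as functionals on these fixed spaces. Then $\alpha_1,\alpha_3,\ldots,\alpha_{2s-1}$ are orthonormal, as are the $\beta_j$ with $j\notin\{2,4,\ldots,2s\}$. The largest norm of the remaining functionals is comparable to $\delta$. Every tensor in (14) is $O(b)$.

Let $j\le2s$ be even with $j<r$. For $l=j\pm1$,
$$
\alpha_j\otimes\beta_l+\alpha_l\otimes\beta_j=O(b).
$$
One of the orthonormal vectors $\beta_{j\pm1}$ has distance at least $1/\sqrt2$ from $\mathbb R\beta_j$. Projecting the second factor orthogonally to $\beta_j$ gives $\alpha_j=O(b)$. The equation with $l=j-1$ then gives $\beta_j=O(b)$.

If $2s<r$, the tensor $\alpha_r\otimes\beta_r$ gives $\alpha_r=O(b)$. The neighbor tensors successively give $\alpha_j=O(b)$ for $j=r-1,\ldots,2s+1$. Hence $\delta\lesssim b$.

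If $2s=r$, only $\alpha_r$ and $\beta_r$ remain. By (14), $\|\alpha_r\|=\|\beta_r\|+O(b)$ and $\|\alpha_r\|\|\beta_r\|=O(b)$. Both norms are therefore $O(\sqrt b)$. ∎

### 4.2 The exact exponents

**Theorem 4.2 (Fibonacci exponents).** *Consider the chain (12).*

1. *If the least odd element of $L$ is $2h+1$, then*
$$
\gamma=\frac{F_m}{F_{m-1}},\qquad m=\min(r,2h+2).
$$
2. *If $L$ has no odd element, then*
$$
\gamma=\frac{F_r+4F_{r-1}}{F_{r-1}+4F_{r-2}} .
$$

*Proof.* Put $m=\min(r,2h+2)$ in both cases.

*A recurrence satisfied by every basis.* Fix $T$ with $\operatorname{cond}_2T\le\kappa$, and write $\Delta=\Delta(T)$. Interleave the largest volumes and their largest increments by setting
$$
a_{2s}=\Delta\max_{|S|=s}N_S,\qquad
a_{2s+1}=\max_{|S|=s,\ i\notin S}\frac{N_{Si}}{N_S}.
$$
Then $a_0=\Delta$, $a_1\le\kappa$ and $a_{2s}\le a_{2s-1}a_{2s-2}$. Theorem 2.2 gives
$$
b_S^2\lesssim a_{2s}\qquad(|S|=s).\tag{15}
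$$

Let $1\le s\le h$ and $2s<r$. By Lemma 4.1 and (15), every pair $(V_S,V_{S^c})$ with $|S|=s$ lies within $O(a_{2s}^{1/2})$ of the same pair $(U_s,W_s)$. Apply (2) to sets of size $s-1$. Both distances there are $O(a_{2s}^{1/2})$, so
$$
a_{2s+1}\lesssim a_{2s}a_{2s-1}.
$$
Thus $a_j\lesssim a_{j-1}a_{j-2}$ for all $2\le j\le m$, and induction gives
$$
a_j\lesssim\kappa^{F_j}\Delta^{F_{j-1}}\qquad(1\le j\le m).\tag{16}
$$
We also need a symmetry. If $i\notin S$ and $S'=(Si)^c$, Lemma 2.1 gives
$$
\frac{N_{Si}}{N_S}\cdot\frac{N_{S'i}}{N_{S'}}=1.\tag{17}
$$

*Case 1.* If $m=2h+2$, Lemma 4.1 with $s=h+1$ and (15) give $a_m\gtrsim1$. Otherwise $m=r=2h+1$, and (17) with $|S|=|S'|=h$ gives $a_m\ge1$. In either event, (16) yields $\Delta\gtrsim\kappa^{-F_m/F_{m-1}}$. Theorem 3.3, applied to the flag (13), attains this rate.

*Case 2, lower bound.* Here $m=r=2h$. Put $g_j=F_j+4F_{j-1}$. This sequence obeys the Fibonacci recurrence, with $g_0=4$, $g_1=1$ and $g_2=5$.

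At $s=h$, Lemma 4.1 bounds both distances in (2) by $O(a_r^{1/4})$. Hence $a_{r+1}\lesssim a_{r-1}a_r^{1/2}$. Equation (17) gives $a_{r-1}a_{r+1}\ge1$. Combining these with (16),
$$
1\lesssim a_{r-1}^4a_r\lesssim\kappa^{g_r}\Delta^{g_{r-1}},
$$
so $\Delta\gtrsim\kappa^{-g_r/g_{r-1}}$.

*Case 2, upper bound.* Use the coordinates and graded basis from the proof of Theorem 3.3, now with
$$
\theta_s=g_{r+1-2s}/g_{r-1}\qquad(1\le s\le h).
$$
The identities (11) hold with $g$ in place of $F$. They bound all terms with $|S|<h$ by $O(\kappa^{-g_r/g_{r-1}})$. For $|S|=h$, they give $N_S^{-1}\lesssim\kappa^{-(g_r-4)/g_{r-1}}$. It therefore suffices to prove $b_S\lesssim\rho^2$, where
$$
\rho=t_{h+1}/t_h=\kappa^{-1/g_{r-1}}.
$$

When $h\ge2$, the adjacent scale ratios are $t_h/t_{h-1}=t_{h+2}/t_{h+1}=\rho^{5/2}$. Let $x\in V_S$ and $y\in V_{S^c}$ be unit vectors, and put $z=\sum_{i\in S}\zeta_i$. The nodes in $S^c$ sum to $-z$, so (6) and (7) give
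$$
x_j,y_j=O(\rho^2)\quad(j<h),\qquad
x_h=z\rho\,x_{h+1}+O(\rho^2),\qquad
y_h=-z\rho\,y_{h+1}+O(\rho^2).
$$
For $A\in\mathcal A$, the flag forces $A_{ij}=0$ when $i,j>h$, and $A_{hj}=0$ when $j\ge h+2$. Therefore
$$
x^\top Ay=A_{hh}x_hy_h+A_{h,h+1}(x_hy_{h+1}+x_{h+1}y_h)+O(\rho^2)=O(\rho^2),
$$
because the two terms of order $\rho$ cancel. ∎

### 4.3 Examples and sharpness

Two choices of $L$ give the following exponents.

| Number of modes $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $L=\{r-1,r\}$ | $1$ | $2$ | $3/2$ | $5/3$ | $8/5$ | $13/8$ | $21/13$ |
| $L=\{r\}$ | $5$ | $2$ | $11/6$ | $5/3$ | $28/17$ | $13/8$ | $73/45$ |

Both rows converge to the golden ratio. The values $1$, $3/2$ and $5$ of Theorem 3.4 all occur. Case 1 also shows that Theorem 3.3 is sharp for every $r$ and $h$ with $2h<r$.

When $|L|\ge2$, the space (12) has dimension greater than $r$. A diagonalizable contrast space has dimension at most $r$, so these chains are not limits of diagonalizable families. Their faster rates arise because a sign change needs to be nearly harmless only on the small set where it is ambiguous.

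## 5 Modes that carry no regime information

Let $r=n+d$ with $n\ge2$, and suppose that the contrasts involve only the first $n$ coordinates. This holds if the other $d$ modes are independent noise with a common law. Call the contrasts *separating* if, for all nonzero $x,y\in\mathbb R^n$, some $x^\top A_ky$ is nonzero. By polarization, this means that the log odds determine the first $n$ coordinates up to a common sign. The family in [1] is separating, as is any family whose contrasts span all forms on $\mathbb R^n$.

**Theorem 5.1 (The value of uninformative modes).** *For separating contrasts with $d\ge0$ uninformative modes,*
$$
\gamma=\begin{cases}1+2d/3,&d<\min(3,n-1),\\ 3,&d\ge\min(3,n-1).\end{cases}
$$

*Proof.* Let $J$ project onto the first $n$ coordinates. By compactness,
$$
\max_k|x^\top A_ky|\asymp\|Jx\|\,\|Jy\|.\tag{18}
$$

*Lower bound.* Let $\operatorname{cond}_2T\le\kappa$ and scale $T$ to have norm one. Then $\|v_i\|\le1$ and $\|u_i\|\le\kappa$. Put $M=\max_i\|Ju_i\|$. The identity $J=\sum_iJu_iv_i^\top$ gives $1/r\le M\le\kappa$.

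Every subspace of dimension greater than $d$ contains a unit vector of $\mathbb R^n\times\{0\}$. This applies to each hyperplane $V_{\{i\}^c}$. At an index attaining $M$, (18) therefore gives $b_{\{i\}}\gtrsim M/\kappa$, and
$$
\Delta(T)\gtrsim M^2\kappa^{-3}\gtrsim\kappa^{-3}.\tag{19}
$$

If $d<n-1$, take $|S|=d+1$. Both $V_S$ and $V_{S^c}$ have dimension greater than $d$, so $b_S\gtrsim1$. Expand $\bigwedge_{i\in S}u_i$ using $u_i=Ju_i+(I-J)u_i$. The term without a factor $Ju_i$ vanishes, so $N_S\lesssim\kappa^dM$. Thus $\Delta(T)\gtrsim\kappa^{-d}/M$. Multiplying the square of this bound by the first bound in (19) gives $\Delta(T)^3\gtrsim\kappa^{-3-2d}$.

*Upper bound.* For $\kappa^{-1}\le\tau\le1$, use the graded basis with
$$
t_1=\cdots=t_{n-1}=1,\qquad t_n=\tau,\qquad t_{n+1}=\cdots=t_r=\kappa^{-1}.
$$
Let $|S|=s\le r/2$. If $s\le d$, then (6) and (18) give $N_S^{-1}\lesssim\kappa^{-1}$ and $b_S\lesssim(\kappa\tau)^{-1}$. These terms of (3) are $O(\kappa^{-3}\tau^{-2})$. Sizes $s>d$ occur only if $d<n-1$, and then (6) gives $N_S^{-1}\lesssim\kappa^{-d}\tau$. Choose $\tau=\kappa^{d/3-1}$ when $d<\min(3,n-1)$, and $\tau=1$ otherwise. ∎

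For $n\ge4$, the exponents at $d=0,1,2,3$ are $1,5/3,7/3,3$, and further modes do not change the order. For the three-regime family of [1], mixing in one independent noise mode improves the rate from $\kappa^{-1}$ to $\kappa^{-3}$. The extra energy helps to resolve signs, while the conditioning limit forces a small amount of the noise mode into the measurements.

## 6 Readout noise

A nearly singular basis is sensitive to measurement error. To account for this directly, replace the conditioning limit by the observation model
$$
Z=TC+\sigma\xi,\qquad\|T\|\le1,\qquad\xi\sim\mathcal N(0,I_r),
$$
where $\xi$ is independent of $(Y,C)$ and $T$ is any $r\times r$ matrix. Put
$$
\mathcal R(\sigma)=\inf_{\|T\|\le1}\big\{H(Y\mid Z_1^2,\ldots,Z_r^2)-H(Y\mid C)\big\}.
$$

**Theorem 6.1 (Optimal loss from noisy energies).** *Suppose that the family is not diagonalizable and that $\bigcap_k\ker A_k=\{0\}$. Then*
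$$
\mathcal R(\sigma)\asymp\sigma^{2\gamma/(\gamma+2)}\qquad(0<\sigma\le1).
$$

*Proof.* For the lower bound, fix $T$ and let $\tau=\sigma\|T^{-1}\|$, with $\tau=\infty$ if $T$ is singular. Choose $w$ along a least right singular vector of $T$, with $\|w\|=\min(1,\tau)$. Then $\|Tw\|\le\sigma$. The translation
$$
(c,\xi)\mapsto(c+w,\ \xi-Tw/\sigma)
$$
preserves $Z$ and Lebesgue measure. The joint density is bounded below on $\{\|c\|,\|\xi\|\le1\}$ and on its translate. The pairing argument of Theorem 2.2 therefore bounds the loss below by a constant times
$$
\int_{\|c\|\le1}\|q(c+w)-q(c)\|^2dc\gtrsim\sum_k\|A_kw\|^2\gtrsim\min(1,\tau)^2 .
$$
This suffices if $\tau\ge\sigma^{\gamma/(\gamma+2)}$.

Otherwise $\operatorname{cond}_2T\le\tau/\sigma\le\sigma^{-2/(\gamma+2)}$. By symmetry of the noise, the law of $(Z_i^2)_i$ given $C$ depends only on $\mathcal E_T(C)$. Data processing bounds the loss below by $\Delta(T)\gtrsim\sigma^{2\gamma/(\gamma+2)}$.

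For the upper bound, set $\kappa=\sigma^{-2/(\gamma+2)}$ and $\tau=\sigma\kappa\le1$. Choose $T$ with $\|T\|=1$, $\operatorname{cond}_2T\le\kappa$ and $\Delta(T)\lesssim\kappa^{-\gamma}=\tau^2$. Then $Z=TC'$, where $C'=C+\sigma T^{-1}\xi$. Predicting with $\eta(C')$ and applying (5) gives
$$
H(Y\mid C')-H(Y\mid C)\le\mathbb E\|q(C)-q(C')\|^2\lesssim\tau^2 .
$$
The class covariances of $C'$ exceed those of $C$ by a positive semidefinite matrix of norm at most $\tau^2$. Their eigenvalues thus stay in a fixed compact subset of $(0,\infty)$, and their contrasts are $A_k+O(\tau^2)$. Theorem 2.2 applies to $C'$ with uniform constants and yields
$$
H(Y\mid\mathcal E_T(C'))-H(Y\mid C')\lesssim\sum_S\frac{(b_S+\tau^2)^2}{N_S}
\lesssim\Delta(T)+\tau^4\lesssim\tau^2 .
$$
Adding the two losses completes the proof. ∎

The family of [1] consequently has optimal loss of order $\sigma^{2/3}$, whereas signed noisy coordinates lose only $O(\sigma^2)$. For the chains in Section 4.3, the noise exponent tends to $2/\sqrt5$.

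## 7 Discussion

### 7.1 Why Fibonacci numbers appear

In a chain, sign changes of $s$ coordinates can be nearly harmless only if their subspaces $V_S$ nearly coincide. By (2), this alignment makes sign changes of $s+1$ coordinates ambiguous more often, so these must be made nearly harmless as well. Volumes and their increments then obey a two-term recurrence, which continues until the flag ends or reaches half the dimension. The graded basis balances the losses at all these sizes.

### 7.2 Scope and research directions

The results concern population log loss for fixed centered Gaussian laws. The constants may deteriorate rapidly with dimension, so nearby exponents need not be distinguishable at practical condition numbers. The exponent also depends on exact structure. For instance, adding to a chain one regime that perturbs the first diagonal precision entry, however weakly, gives $\gamma=1$.

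Theorem 3.4 does not determine which rational numbers in $[3/2,5]$ occur. In particular, we do not know whether $1,3/2,8/5,21/13,\ldots$ are the only exponents below the golden ratio. Nonzero class means require a separate analysis, because the common sign of all coordinates can then be informative.

## 8 Conclusion

Each centered Gaussian family either has a sufficient energy basis or loses information at an exact rational power of the condition number. That power is one or lies between $3/2$ and $5$. It is a ratio of consecutive terms of a Fibonacci recurrence for chains, it can increase when uninformative modes are added, and it determines the optimal loss under readout noise when the contrasts have no common kernel.
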